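# The shape of learning curves in the Gaussian covariate model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian covariate teacher-student model reproduces many learning curves measured on real data. Since its covariance and teacher are arbitrary, it is unclear whether there is any curve it could fail to reproduce. We determine all its learning curves for the square loss with tuned regularisation, in regression and in classification. In regression a single law describes them: the number of samples divided by the test error is convex in the number of samples. In classification they are the lower envelopes of an explicit two-parameter family. The approximation error vanishes with the sample size, uniformly over all dimensions, covariances and teachers. Conversely, any sufficiently steep spectrum realises all these curves by a change of teacher alone. We deduce sharp extrapolation bounds, and exhibit simple data sets whose curves no Gaussian covariate model can match. Without tuning, every positive continuous function is a limit of regression learning curves.

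## 1 Introduction

Loureiro, Gerbelot, Cui, Goldt, Krzakala, Mézard and Zdeborová [1] proposed to describe learning with generic feature maps by a teacher and a student acting on correlated Gaussian vectors. Their formulas fit ridge regression on real images closely. They do not fit the classification error, even for the same ridge estimator, and [1] ends by asking whether another sign teacher would do better.

Behind this question lies an inverse problem: *which functions of the sample size are learning curves of some Gaussian covariate model?* Its solution tells us what the framework predicts before any covariance is measured, and which observations would refute it. We solve it for the square loss.

**Model definition —** The teacher features $u$ and student features $v$ are centred and jointly Gaussian, in any finite dimensions. Let $\Omega$ be the covariance of $v$. The teacher field $s=\theta_0^\top u$ is normalised to unit variance. Gaussian noise can be included as a coordinate of $u$. There are two tasks:

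- In *regression*, $y=s$ and the test error is $\mathbb E(y-\hat w^\top v)^2$.
- In *classification*, $y=\operatorname{sign}s$ and the test error is $\mathbb P(y\ne\operatorname{sign}\hat w^\top v)$.

From $n$ independent samples, with feature matrix $V$ and labels $\mathbf y$, the student computes
$$\hat w_\lambda=V^\top(VV^\top+\lambda I)^{-1}\mathbf y. \tag{1.1}$$
For $\lambda>0$ this is the estimator of [1] with square loss and $\ell_2$ penalty. The best penalty can be negative [2, 3], so we allow every real $\lambda$. We call $\lambda$ *admissible* for the sample if $VV^\top+\lambda I\succ0$. Otherwise the student returns $0$, which has error $1$ in regression and, by convention, $1/2$ in classification.

The *tuned learning curve* is the infimum over $\lambda$ of the median test error. We write it $\mathcal E(n)$ in regression and $\mathcal P(n)$ in classification. For a family of models, such as all the widths and bandwidths of a feature map, the infimum also runs over the family.

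Our **main technical contributions** are:

- **(C1)** Theorems 1 and 2 characterise the tuned learning curves of both tasks.
- **(C2)** Theorem 3 gives these curves in closed form with no assumption on dimension, spectrum or teacher. Its proof covers all penalties, down to the point where (1.1) becomes singular.

**Towards realistic data —** The characterisation can be tested on measured errors alone.

- **(C3)** Section 3.1 derives sharp bounds on extrapolation. For example, each doubling of the data increases $1/\mathcal E$ by at least half as much as the previous doubling did.
- **(C4)** Section 3.2 addresses the question of [1] for the ridge classifier. On two well-separated clusters no sign teacher works, even if the covariance may also be changed. Section 3.3 shows that one regression curve at fixed $\lambda$ can always be fitted.

**Related work —** *Formulas for ridge regression.* The asymptotic test error is well known [1, 4, 5]. Dimension-free versions [6, 7] allow non-Gaussian features, but take $\lambda\ge0$ and impose conditions on the effective rank. Negative penalties have been treated exactly in the proportional limit with bounded spectra [3, 8], and up to constants in [9].

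*Shapes of learning curves.* See [10] for a survey. The closest result we know is the monotonicity of tuned ridge regression, conjectured for general covariance in [11] and proved asymptotically in [8, 12]. Our convexity law is strictly stronger, and Theorem 2 shows that no further law holds. Its algebra resembles the concavity of state evolution in [13]. Ridge regression and truncated least squares were compared up to a factor of four in [14]. Arbitrary patterns of ascent and descent in the number of features were constructed in [15]. Our Theorem 4 builds on the observation of [16] that the exponent of a power-law spectrum sets the cost of interpolating noise.

*Gaussian equivalence.* Failures of the Gaussian model with matched moments are studied in [17, 18]. Our obstructions apply to all Gaussian covariate models at once.

## 2 Main technical results

We start from the simplest learning curves. Least squares on $D$ features explaining a fraction $r$ of the label variance has asymptotic test error $(1-r)n/(n-D)$ [19]. Its squared correlation with the label is $S(r,D/n)$, where
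$$\frac1{S(r,z)}=\frac1r+h(r)\frac z{1-z},\qquad h(r)=\frac{1-r}{r^2}, \tag{2.1}$$
and $S=0$ if $r=0$ or $z\ge1$. For a sign teacher $r\le2/\pi$, and squared correlation $S$ corresponds to the classification error
$$\operatorname{err}(S)=\pi^{-1}\arccos\sqrt{\pi S/2}.$$
The function $S(r,z)$ increases in $r$, decreases in $z$, and is uniformly continuous on $[0,2/\pi]\times[0,\infty)$.

Let $\mathcal C_{\rm reg}$ and $\mathcal C_{\rm class}$ consist respectively of the functions
$$\psi(n)=\sup_{(r,D)\in\mathcal S}\frac{n-D}{1-r},\qquad P(n)=\inf_{(r,D)\in\mathcal S}\operatorname{err}S(r,D/n). \tag{2.2}$$
Here $\mathcal S$ is any set containing $(0,0)$. It lies in $[0,1)\times[0,\infty)$ in the first case and in $[0,2/\pi]\times[0,\infty)$ in the second.

Equivalently, $\mathcal C_{\rm reg}$ is the set of **all lower semicontinuous convex functions** $\psi:[0,\infty)\to[0,\infty]$ with $\psi(0)=0$ and $\psi(n)\ge n$. Indeed, every affine minorant of such a function either has the form in (2.2) or lies below the line $n$.

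**Assumptions —** We make none beyond the model definition. In particular, $n_0$ below depends only on $\varepsilon$.

**Theorem 1 (Laws of tuned learning curves).** *For every family of Gaussian covariate models there are $\psi\in\mathcal C_{\rm reg}$ and $P\in\mathcal C_{\rm class}$ such that, for all $\varepsilon\in(0,1)$ and $n\ge n_0(\varepsilon)$,*
$$\psi((1-\varepsilon)n)\le\frac n{\mathcal E(n)}\le\psi((1+\varepsilon)n), \tag{2.3}$$
$$|\mathcal P(n)-P(n)|\le\varepsilon. \tag{2.4}$$

**Theorem 2 (There are no other laws).** *For $\varepsilon\in(0,1)$ and $L\ge1$ there is an exponent $\gamma(\varepsilon,L)$ with the following property. Let $\Omega$ be any covariance whose eigenvalues $\omega_1\ge\dots\ge\omega_d>0$ satisfy $\omega_k\le(j/k)^\gamma\omega_j$ for $j\le k$.*

1. *For every $\psi\in\mathcal C_{\rm reg}$ with $\psi(d)\le Ld$, some linear teacher satisfies (2.3) for all $n_0(\varepsilon)\le n\le d$.*
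2. *For every $P\in\mathcal C_{\rm class}$, some sign teacher satisfies (2.4) for all $n_0(\varepsilon)\le n\le d$.*

*Proof:* see Appendix B.

Theorem 1 rests on a closed form, for which we need some notation. Whiten the student features in the eigenbasis of $\Omega$. Represent the part of $s$ invisible to the student by an extra coordinate with eigenvalue $\omega_j=0$. Then $s=\theta^\top z$, with $z$ standard Gaussian and $|\theta|=1$.

In regression put $\beta=\theta$. In classification add one more coordinate $e_0$ with eigenvalue zero, and put
$$\beta=\sqrt{2/\pi}\,\theta+\sigma e_0,\qquad\sigma^2=1-2/\pi.$$
For $\kappa>0$ let $x_j=\omega_j/(\omega_j+\kappa)$, and define
$$D=\sum_jx_j^2,\qquad \mu_k=\sum_j\beta_j^2x_j^k,\qquad B=\sum_j\beta_j^2(1-x_j)^2,\qquad \lambda(\kappa)=\kappa\Big(n-\sum_jx_j\Big).$$
Finally, set $S_\kappa(n)=0$ if $n\le D$ or $\mu_1=0$, and otherwise
$$S_\kappa(n)=\frac{\mu_1^2}{\mu_2+BD/(n-D)}.$$

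**Theorem 3 (Closed form without spectral assumptions).** *For every single model and all $n\ge n_0(\varepsilon)$, (2.3) and (2.4) hold with*
$$\psi(n)=\sup_{\kappa>0}\frac{n-D(\kappa)}{B(\kappa)},\qquad P(n)=\inf_{\kappa>0}\operatorname{err}S_\kappa(n).$$

*Proof:* see Appendix A.

*Proof of Theorem 1.* Since $n_0$ is universal, it suffices to treat one model and then take suprema or infima over the family. The function $\psi$ of Theorem 3 belongs to $\mathcal C_{\rm reg}$, because $B\le1$ and $(B,D)\to(1,0)$ as $\kappa\to\infty$.

For classification, we show that each nonzero $S_\kappa$ is a supremum of curves (2.1). Write
$$\frac1{S_\kappa(n)}=\frac1r+b\,\frac D{n-D},\qquad r=\frac{\mu_1^2}{\mu_2},\quad b=\frac B{\mu_1^2}.$$
Cauchy–Schwarz gives $r\le2/\pi$, and $\mu_2\le\mu_1$ gives $\mu_1\le r$. Since $B=1-2\mu_1+\mu_2$,
$$b=(1/\mu_1-1)^2+1/r-1\ge h(r). \tag{2.5}$$
Fix $n_*>D$. Put $W=bD/(n_*-D)$ and $H=W(1+W/b)=Wn_*/(n_*-D)$. For $n>D$,
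$$\frac1{S_\kappa(n)}-\frac1{S_\kappa(n_*)}=-\frac H{n_*}\,\frac{(n-n_*)(n_*-D)}{n-D}. \tag{2.6}$$
At fixed $H$, the right side is non-decreasing in $D$.

For $r'\in(S_\kappa(n_*),r]$ let $W'=1/S_\kappa(n_*)-1/r'$. The quantity $W'(1+W'/h(r'))$ is at least $H$ at $r'=r$, and tends to zero at the other endpoint. Choose $r'$ where it equals $H$, and define $D'$ by $h(r')D'/(n_*-D')=W'$.

The curve $S(r',D'/n)$ equals $S_\kappa$ at $n_*$, and satisfies (2.6) with the same $H$ and with $D'$ in place of $D$. Since $W'\le W$, we have $D'\ge D$. So this curve lies below $S_\kappa$ everywhere and touches it at $n_*$. ∎

## 3 Applications of the characterisation

By a *limit curve* we mean a positive continuous limit of $\mathcal E(\lfloor nN\rfloor)$ along any sequence of models or families, as the unit $N\to\infty$.

### 3.1 Scaling laws and extrapolation

By (2.3), $n/F(n)$ is convex for every limit curve $F$. Evaluating at $n$, $2n$ and $4n$ gives
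$$\frac1{F(4n)}-\frac1{F(2n)}\ \ge\ \frac12\left(\frac1{F(2n)}-\frac1{F(n)}\right).$$

Let $\nu=-d\log F/d\log n$ be the local scaling exponent. The tangent to $n/F$ vanishes at $n\nu/(1+\nu)$, so convexity says that this quantity never decreases. A scaling law can therefore accelerate abruptly, but it cannot stop abruptly. The tangent also gives
$$F(tn)\le\frac{F(n)}{1+\nu(n)(1-1/t)},\qquad t\ge1.$$
By Theorem 2, both inequalities are sharp. As an example, differentiation shows that $F_\infty+cn^{-\nu}$, with $c,\nu>0$, obeys the law for all large $n$ exactly when $\nu\le1$ or $F_\infty=0$.

The law cannot be detected up to constant factors. Given any non-increasing $G$ with values in $(0,1]$, use the pairs $(1-G(m),m)$ in (2.2). The resulting $F=n/\psi$ satisfies
$$G(n)\le F(n)\le2G(n/2).$$
So every monotone curve, whatever the data and algorithm behind it, has a Gaussian counterpart up to factors of two.

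### 3.2 Data sets with no Gaussian counterpart

**Corollary 1 (Speed limit for classification).** *For every $P\in\mathcal C_{\rm class}$, the function*
$$n\mapsto\frac{n\tan^2(\pi P(n))}{\tan^2(\pi P(n))+\pi/2-1}$$
*is non-decreasing. Its value is understood as $n$ when $P(n)=1/2$.*

*Proof.* It suffices to treat one curve (2.1), for $n>D$. There $T=\tan^2(\pi P)=2/(\pi S)-1$ is a non-negative constant plus $W=\tilde hD/(n-D)$, where $\tilde h=2h(r)/\pi\ge\pi/2-1$. Hence
$$-nT'=W(1+W/\tilde h)\le T\big(1+T/(\pi/2-1)\big),$$
which is the claim in differential form. ∎

Equality holds for $r=2/\pi$ and $n>D$. In particular, small errors fall no faster than $n^{-1/2}$, in agreement with the ridge exponents computed for power-law models in [20].

**Classification of two clusters —** Let $y$ be a uniform sign and $v=ym+\mathcal N(0,I_d)$, with $|m|=10$. As $n,d\to\infty$ proportionally, the tuned error tends to
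$$\Phi\big(-100/\sqrt{100+d/n}\big),$$
where $\Phi$ is the normal distribution function; compare [21].

To see this, note that $\lambda\to\infty$ gives the direction $\hat m=\sum_iy_iv_i$, which has this error. For the lower bound, rotation equivariance lets us take $m$ uniform on its sphere. Given the data, the component of $m$ orthogonal to $\hat m$ then has uniform direction, so no estimator has an asymptotically larger overlap with $m$.

The error is about $15.9\%$ at $n=d/9900$, and below $0.01\%$ with sixteen times more data. By Corollary 1, a curve in $\mathcal C_{\rm class}$ through the first point has error above $3.5\%$ at the second.

For the tuned ridge classifier, the question of [1] therefore has the following answer. A curve separated from $\mathcal C_{\rm class}$, such as this one, is reproduced by no sign teacher and no covariance. A curve in $\mathcal C_{\rm class}$ is reproduced by some sign teacher whenever the student's spectrum is steep enough.

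**Regression with unlearnable samples —** With probability $1/2$, let $v\sim\mathcal N(0,I_d)$ and $y=v_1$. Otherwise let $v=0$ and $y\sim\mathcal N(0,1)$. The best predictor in the span of the inputs is obtained as $\lambda\downarrow0$, so the tuned error tends to
$$\tfrac12+\tfrac12\big(1-n/(2d)\big)_+.$$
At $n=d,2d,3d$ it equals $3/4$, $1/2$, $1/2$. For a Gaussian limit curve, the first two values force the third to be at most $9/20$.

### 3.3 Learning at fixed regularisation

**Theorem 4 (Every curve occurs without tuning).** *Fix $\lambda\ge0$, a continuous $f:[1,K]\to(0,\infty)$ and $\varepsilon>0$. For all large $N$, there is a regression model whose median test error at penalty $\lambda$ is within $\varepsilon$ of $f(n/N)$ for all $N\le n\le KN$.*

*Proof.* Extend $f$ continuously by constants. For small $\eta>0$ put $g(\alpha)=\eta^{-1}\int_1^\alpha f(t)\,dt/t$. The model has three parts:

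- label noise of variance $\eta$;
- one feature of eigenvalue $N$, carrying the remaining label variance;
- features independent of the label, with $\omega_j=e^{-g(j/N)}$ for $j\le2KN$.

Take $\kappa=e^{-g(\alpha)}$ with $\alpha\in[1/2,3K/2]$, and write $x(t)=(1+e^{g(t)-g(\alpha)})^{-1}$. As $N\to\infty$ we have $B\to\eta$, $\lambda/\kappa=O(1)$ and
$$\frac1N\sum_jx_j\to I_1=\int_0^{2K}x\,dt,\qquad \frac1N\sum_jx_j(1-x_j)\to I_2=\int_0^{2K}x(1-x)\,dt.$$
As $\eta\to0$ we have $I_1\to\alpha$. Changing variable to $g(t)$ also gives $I_2/\eta\to\alpha/f(\alpha)$. All these limits are uniform in $\alpha$.

Fix $\eta$ small and then take $N$ large. The equation $\lambda(\kappa)=\lambda$ has a solution with $\alpha$ close to $n/N$, and there $n-D=N(I_2+o(1))$. By Lemma 1 of Appendix A, the test error is $\eta n/(NI_2)+o_P(1)$, which is close to $f(n/N)$. ∎

### 3.4 Limitations

We treat only the square loss, so the logistic experiments of [1] are not covered. We do not compute $n_0(\varepsilon)$. The teachers of Theorem 2 match a curve, and are not required to interpolate the labels of a given data set.

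Our results apply to tuning over $\lambda\ge0$ wherever the best penalty is non-negative, but this restriction can otherwise break the law. Take noise variance $1/2$, one signal feature of eigenvalue $1/N$, and $N^3$ equal irrelevant features of total variance one. By Lemma 1, the best error over $\lambda\ge0$ tends to $\frac12+\frac12(1+n/N)^{-2}$, which violates convexity at large $n/N$.

## A Proof of the closed form

We argue along an arbitrary sequence of models and penalties with $n\to\infty$. All terms $o(1)$ and $o_P(1)$ are therefore uniform in the model.

### A.1 Theoretical toolbox

Let $U$ have $n$ rows, independent $\mathcal N(0,1/n)$ entries, and columns $u_j$. Besides the Bernstein, Hanson–Wright, Efron–Stein and Poincaré inequalities, we use four facts.

**(T1) Gordon's inequality** [22]. For compact index sets, continuous $\varphi$, and independent standard Gaussian vectors $g,g'$,
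$$\mathbb P\Big(\min_\alpha\max_w\ \alpha^\top Uw+\varphi<c\Big)\le2\,\mathbb P\Big(\min_\alpha\max_w\ \frac{|\alpha|g^\top w+|w|g'^\top\alpha}{\sqrt n}+\varphi\le c\Big).$$

**(T2) Singular values.** Let $w$ be diagonal with $0\le w\le1$, and fix $\epsilon>0$. Outside an event of exponentially small probability, every unit vector $\alpha$ satisfies
$$\big|\,|wU^\top\alpha|-(\operatorname{tr}w^2/n)^{1/2}\big|\le1+\epsilon.$$
This follows from the Gordon and Chevet inequalities with Gaussian concentration [23].

**(T3) Stein's formulas** [24]. Let $a(U)\in\mathbb R^n$ be Lipschitz. Put $J_j=\partial a/\partial u_j$ and $\xi_j=u_j^\top a-\operatorname{tr}J_j/n$. Then
$$\mathbb E\xi_j=0,\qquad \mathbb E\xi_j^2=\mathbb E|a|^2/n+\mathbb E\operatorname{tr}(J_j^2)/n^2.$$

**(T4) Small balls.** For a fixed matrix $M\neq0$, $\mathbb P(n|Mu_1|^2\le c\|M\|_F^2)\le2\sqrt c$. Indeed, $n|Mu_1|^2/\|M\|_F^2$ has Laplace transform at most $(1+2t)^{-1/2}$, and one takes $t=1/(2c)$.

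### A.2 Rescaling the problem

Let $\sqrt nU$ be the whitened design, and consider labels $\sqrt nU\beta$. For any $\kappa>0$ put
$$T=\operatorname{diag}(t_j),\quad t_j=\frac{\omega_j}\kappa,\quad \ell=\frac\lambda{n\kappa},\quad W=\ell I+UTU^\top,\quad A=W^{-1},\quad\Gamma=TU^\top A.$$
The whitened predictor is $p=TU^\top a$, where $a=AU\beta$. The regression error is $|\rho|^2$, where $\rho=\beta-p$.

More generally, the system $\rho+TU^\top a=\beta'$, $U\rho-\ell a=-z$ has the solution
$$a=A(U\beta'+z),\qquad\rho=\beta'-\Gamma(U\beta'+z). \tag{A.1}$$
Our pair $(\rho,a)$ corresponds to $\beta'=\beta$ and $z=0$.

Write $x=\operatorname{diag}(x_j)=T(1+T)^{-1}$, $b=(1-x)\beta$ and $\zeta=U^\top a-\rho$. Then $|b|^2=B$, and
$$p=x(\beta+\zeta),\qquad\rho=b-x\zeta,\qquad b=(1-x)\rho+xU^\top a. \tag{A.2}$$

### A.3 Penalties away from the singular point

**Lemma 1.** *Fix $\delta\in(0,1)$. Suppose $D(\kappa)\le(1-\delta)n$ and $\lambda=\lambda(\kappa)$, and put $E=B/(1-D/n)$. With probability tending to one, $\lambda$ is admissible and $\|A\|,\|\Gamma\|\le C(\delta)$. Moreover,*
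$$\operatorname{tr}A/n=1+o_P(1),\qquad |a|^2=E+o_P(B),\qquad|\rho|^2=E+o_P(B).$$
*For a deterministic unit vector $e$ and a deterministic diagonal $w$ with $0\le w\le1$ and $\operatorname{tr}w^2\le n$,*
$$|w\zeta|^2=E\operatorname{tr}w^2/n+o_P(B),\qquad e^\top w\zeta=o_P(\sqrt B).$$

*Proof.* By linearity take $|b|=1$. Constants depend only on $\delta$. Define $x_j(k)=t_j/(t_j+k)$ and $\Lambda(k)=k-\frac kn\sum_jx_j(k)$. Then $\ell=\Lambda(1)$ and
$$\Lambda(k)-\Lambda(k')=(k-k')\Big(1-\frac1n\sum_jx_j(k)x_j(k')\Big). \tag{A.3}$$

*Step 1: the smallest eigenvalue.* On the coordinates with $t_j>0$,
$$\alpha^\top UTU^\top\alpha=\max_z\,(2\alpha^\top Uz-z^\top T^{-1}z).$$
Apply (T1) with $|\alpha|=1$ and $z$ in a ball of radius tending to infinity. For any $k>0$ we have $2|z||g'|/\sqrt n\le|z|^2/k+k|g'|^2/n$. So the auxiliary value is at least
$$\frac kn\Big(\sum_jx_j(k)g_j^2-|g'|^2\Big),$$
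whose mean is $-\Lambda(k)$.

Take $k=1-\delta/4$. Since $x_j(k)\le x_j/k$, we have $\sum_jx_j(k)^2\le(1-\delta/2)n$. Then (A.3) gives $\Lambda(1)-\Lambda(k)\ge\delta^2/8$. By Bernstein's inequality, $W\succeq(\delta^2/16)I$ with probability at least $1-Ce^{-cn}$.

*Step 2: norm bounds.* Let $J=\{j:t_j>8/\delta\}$. Then $|J|\le(1-\delta/2)n$ and $\sum_{j\notin J}t_j^2\le Cn$. The mean of $W_0=W-U_JT_JU_J^\top$ is a bounded multiple of the identity, because $0\le t_j-x_j\le t_j^2$.

By (T2), and by Bernstein's inequality on a net of the sphere, with probability at least $1-Ce^{-cn}$,
$$s_{\min}(U_J)\ge c,\qquad\|W_0\|\le C,\qquad\|U_{J^c}T_{J^c}\|+\|Uw\|+\|Ux\|\le C,\qquad|U\beta_{J^c}|\le2|\beta_{J^c}|.$$
Let $\mathcal G$ be the set where these bounds and that of Step 1 hold.

On $\mathcal G$, the block of $\Gamma$ with rows outside $J$ is bounded directly. The remaining block is bounded because $U_J\Gamma_J=I-W_0A$. Next consider the symmetric matrix $Q=T-\Gamma UT$. Its block with columns outside $J$ is bounded directly, and $U_JQ_{JJ}=W_0\Gamma_J^\top$ bounds the rest.

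Write $\beta=\beta_{J^c}+T\beta'$ with $\beta'$ supported on $J$. Then $|\beta_{J^c}|+|\beta'|\le C$, and
$$a=AU\beta_{J^c}+\Gamma^\top\beta',\qquad\rho=\beta_{J^c}-\Gamma U\beta_{J^c}+Q\beta'.$$
So $a$ and $\rho$ are bounded on $\mathcal G$.

For $U,U'\in\mathcal G$ and $\Delta=U-U'$, (A.1) gives
$$a-a'=A\Delta\rho'-\Gamma^\top\Delta^\top a',\qquad\rho-\rho'=-Q\Delta^\top a'-\Gamma\Delta\rho'. \tag{A.4}$$
Hence $a$, $\rho$, $w\zeta$ and $x\zeta$ are bounded and $C$-Lipschitz on $\mathcal G$. By Kirszbraun's theorem and projection onto a ball, extend them to all $U$ with the same bounds. By the Poincaré inequality, their norms and their projections on fixed unit vectors have variance $O(1/n)$.

*Step 3: the trace.* We adapt the classical resolvent argument [25] to allow $\sum_jx_j\gg n$. Fix $\eta\in(0,1)$, on which constants in this step may depend. Put $G=(W-i\eta)^{-1}$, $\hat m=\operatorname{tr}G/n$ and $m=\mathbb E\hat m$. Define $G_j$ and $\hat m_j$ by deleting $t_ju_ju_j^\top$ from $W$, and let $q_j=u_j^\top G_ju_j$.

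The rank-one perturbation bounds give
$$|\hat m-\hat m_j|\le\min\big(1/(n\eta),\ t_j|u_j|^2/(n\eta^2)\big).$$
By Efron–Stein, $\operatorname{Var}\hat m\le C\sum_jx_j^2/n^2\to0$. On $\mathcal G$, at least $\delta n/2$ eigenvalues of $W$ are bounded, so $\operatorname{Im}m\ge c$. Consequently $|1+tm|\ge c(1+t)$ for all $t\ge0$.

Taking the trace of $G(W-i\eta)=I$ gives
$$1=(1-i\eta)\hat m+\frac1n\sum_jY_j,\qquad Y_j=\frac{t_jq_j}{1+t_jq_j}-x_j\hat m. \tag{A.5}$$
At most $4n$ indices have $t_j>1$. In their terms, Hanson–Wright and a union bound let us replace $q_j$ and $\hat m$ by $m$, at total cost $o_P(1)$.

The remaining part of the sum equals $\operatorname{tr}(GM)/n$, where $M=\sum_{t_j\le1}(t_ju_ju_j^\top-x_jI/n)$. It is bounded in $L^2$, since $\mathbb E\|M\|_F^2\le Cn$. By (A.5) it is deterministic up to $o_P(1)$. It may therefore be replaced by its mean. For $t_j\le1$, write
$$Y_j=t_j(q_j-\hat m)+(t_j-x_j)\hat m-\frac{t_j^2q_j^2}{1+t_jq_j}.$$
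The first term has mean $t_j\mathbb E(\hat m_j-\hat m)=O(t_j^2/n)$. Both $q_j$ and $(1+t_jq_j)^{-1}=1-t_ju_j^\top Gu_j$ have bounded moments. So replacing $q_j$ by $m$ changes the mean of the last term by $o(t_j^2)$.

Summing, and setting $k=1/m$, equation (A.5) becomes
$$\Lambda(k)=\Lambda(1)-i\eta+o(1).$$
Both $k$ and $\Lambda(k)$ have negative imaginary part. Thus (A.3) with $k'=\bar k$ gives $\sum_j|x_j(k)|^2<n$. Then (A.3) with $k'=1$ and Cauchy–Schwarz give $|k-1|\le2\eta/\delta+o(1)$.

On $\mathcal G$, the number $\tau=\operatorname{tr}A/n$ is within $(16/\delta^2)^2\eta$ of $\hat m$. Letting $\eta\to0$ proves $\tau=1+o_P(1)$.

*Step 4: columns.* Apply (T3) to the extension of $a$. Its full Jacobian has bounded norm and rank at most $n$, so $\sum_j\|J_j\|_F^2\le Cn$. Hence
$$\mathbb E\,w\xi=0,\qquad\mathbb E|w\xi|^2=\mathbb E|a|^2\operatorname{tr}w^2/n+O(1/n).$$
Almost everywhere on $\mathcal G$, (A.4) gives $\operatorname{tr}J_j=n\tau\rho_j-(\Gamma a)_j$. Therefore $\zeta-\xi=(\tau-1)\rho-\Gamma a/n$ there.

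The complement of $\mathcal G$ is negligible, since $|\xi_j|\le C(1+|u_j|)$ implies $\mathbb E|w\xi|^4\le Cn^2$. Thus $\mathbb E|w\zeta-w\xi|^2\to0$. With the concentration from Step 2,
$$e^\top w\zeta=o_P(1),\qquad|w\zeta|^2=|a|^2\operatorname{tr}w^2/n+o_P(1).$$
Taking $w=x$ and using (A.2),
$$|\rho|^2=1+|a|^2D/n+o_P(1). \tag{A.6}$$

*Step 5: rows.* Let $\rho^{(i)}$ be the residual computed without row $i$, with the same $T$ and $\ell$. By independence,
$$\epsilon_i:=(U\rho^{(i)})_i=|\rho^{(i)}|g_i/\sqrt n$$
with $g_i$ standard normal. On $\mathcal G$, (A.1) gives $a_i=A_{ii}\epsilon_i$ and $\rho^{(i)}-\rho=\epsilon_i\Gamma e_i$.

The law of $W$ is orthogonally invariant, so concentration on the sphere gives $\max_i|A_{ii}-\tau|=o_P(1)$. Also $\max_i|g_i|=o_P(\sqrt n)$. Hence
$$|a|^2=(1+o_P(1))\,|\rho|^2\cdot\frac1n\sum_ig_i^2.$$
Both norms concentrate, and $|\rho|\ge1-o_P(1)$. So the last average is deterministic up to $o_P(1)$. It has mean $1$ and second moment at most $3$, so it tends to $1$.

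Thus $|a|^2=|\rho|^2+o_P(1)$. Together with (A.6), this proves the lemma. ∎

### A.4 Penalties near the singular point

Here the error need not concentrate. We show instead that the solution has little weight in any fixed direction. The argument uses the distance of an independent column to a subspace, in the spirit of [26].

**Lemma 2.** *Fix $\delta\in(0,1/2)$. Suppose $D(\kappa_0)=(1-\delta)n$ and $\lambda<\lambda(\kappa_0)$. Let $e$ be a deterministic unit vector and $\Pi$ a deterministic plane. With probability at least $1-2\delta^{1/4}-o(1)$, either $\lambda$ is inadmissible, or for all $\beta\in\Pi$,*
$$|e^\top\rho|\le2\delta^{1/4}|\rho|,\qquad|(Ue)^\top a|\le2\delta^{1/4}|a|.$$

*Proof.* The conclusion does not depend on the $\kappa$ used for rescaling, so use $\kappa_0$. We may assume $\lambda\ne0$. Indeed, failure is an open condition in $\lambda$, so Fatou's lemma then covers $\lambda=0$.

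Let $A_0,\Gamma_0$ correspond to $\lambda(\kappa_0)$. Apply Lemma 1 to a teacher supported on an added coordinate of eigenvalue zero. Its column is independent of the bounded matrices $A_0,\Gamma_0$. So, in probability,
$$\operatorname{tr}A_0/n\to1,\qquad\operatorname{tr}A_0^2/n\to1/\delta,\qquad\|\Gamma_0\|_F^2/n\to1/\delta-1.$$

Two comparisons hold when $\lambda$ is admissible. First, $A^2\succeq A_0^2$, so $\Gamma\Gamma^\top\succeq\Gamma_0\Gamma_0^\top$. Second, let $s_1\ge s_2\ge\dots$ be the eigenvalues of $A$. The ratio $(\sum_{i>6}s_i)^2/\sum_{i>6}s_i^2$ is non-decreasing in $\ell$, by $s_i'=-s_i^2$ and Cauchy–Schwarz. It is therefore at most $(\delta+o_P(1))n$.

Write $U=ue^\top+U_\perp$, where $u=Ue$ is independent of $U_\perp$. Define $A_\perp,\Gamma_\perp$ from $U_\perp$. They exist almost surely because $\ell\ne0$. With $\tilde\beta=\beta-(u^\top a)Te$, (A.1) gives
$$a=A_\perp U_\perp\tilde\beta+(e^\top\rho)A_\perp u,\qquad\rho=(I-\Gamma_\perp U_\perp)\tilde\beta-(e^\top\rho)\Gamma_\perp u.$$
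In each identity, the first term lies in a space of dimension at most three determined by $U_\perp$. Let $P_a,P_\rho$ project onto the orthogonal complements of these spaces. Put $M_a=P_aA_\perp$ and $M_\rho=P_\rho\Gamma_\perp$. Then
$$P_aa=(e^\top\rho)M_au,\qquad P_\rho\rho=-(e^\top\rho)M_\rho u. \tag{A.7}$$

The differences $M_a-A$ and $M_\rho-\Gamma$ have rank at most six. By interlacing of singular values, on the admissible event and outside an event of probability $o(1)$,
$$\sum_i\min(s_i(M_\rho),C)^2\ge(1/\delta-1-o(1))n,\qquad|\operatorname{tr}M_a|\le\big(12+\sqrt{(\delta+o(1))n}\big)\|M_a\|_F.$$
These two inequalities involve only $U_\perp$. Condition on any $U_\perp$ satisfying them.

The first gives $|M_\rho u|^2\ge1/(4\delta)$ with probability $1-o(1)$, by Chebyshev's inequality. By (A.7), $|e^\top\rho|\le2\sqrt\delta|\rho|$.

The second gives $|u^\top M_au|\le(\sqrt\delta+o_P(1))\|M_a\|_F/\sqrt n$. By (T4), $|M_au|\ge\delta^{1/4}\|M_a\|_F/\sqrt n$ with probability at least $1-2\delta^{1/4}$. Since $|(I-P_a)u|=o_P(1)$, (A.7) yields
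$$|u^\top a|\le|a|\Big(|(I-P_a)u|+\frac{|u^\top M_au|}{|M_au|}\Big)\le(\delta^{1/4}+o_P(1))|a|.\qquad∎$$

### A.5 Proof of Theorem 3: regression

We have $\lambda'(\kappa)=n-D(\kappa)$, and $D$ decreases from $\operatorname{rank}\Omega$ to $0$. So, for fixed $\delta$, each $\lambda$ falls under Lemma 1, falls under Lemma 2, or is never admissible. The last case arises when $\operatorname{rank}\Omega\le(1-\delta)n$ and $\lambda\le0$.

For each $\kappa$ with $D<(1-\varepsilon)n$, Lemma 1 gives
$$\frac n{\mathcal E(n)}\ge(1-o(1))\frac{n-D}B\ge\frac{(1-\varepsilon)n-D}B.$$
This proves the left inequality of (2.3).

For the right inequality, we show that every $\lambda$ has error at least $n/\psi((1+\varepsilon)n)$ with probability above $1/2$. Inadmissible samples have error $1$, which suffices. Penalties under Lemma 1 satisfy the bound because $\psi((1+\varepsilon)n)\ge(1+\varepsilon)\psi(n)$. It remains to treat those under Lemma 2, with $\delta$ small in terms of $\varepsilon$.

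*Suppose $\operatorname{rank}\Omega>(1+\varepsilon/2)n$.* Rescale by the $\kappa$ with $D(\kappa)=(1+\varepsilon/2)n$. By (T2), $|xU^\top a|\ge\varepsilon|a|/8$. The last identity of (A.2) then gives $|a|\le8(|b|+|\rho|)/\varepsilon$.

Take the scalar product of that identity with $b$. Apply Lemma 2 in the directions $(1-x)b$ and $xb$. With probability at least $1-4\delta^{1/4}-o(1)$, the sample is inadmissible or
$$|b|\le2\delta^{1/4}(|\rho|+|a|)\le\frac{18\delta^{1/4}}\varepsilon(|b|+|\rho|).$$
For small $\delta$ this forces $|\rho|^2\ge2B/\varepsilon$. This suffices, since $\psi((1+\varepsilon)n)\ge\varepsilon n/(2B)$.

*Suppose $\operatorname{rank}\Omega\le(1+\varepsilon/2)n$.* Let $\beta_{\rm null}$ be the part of $\beta$ on zero eigenvalues. Letting $\kappa\to0$ gives $\psi((1+\varepsilon)n)\ge\varepsilon n/(2|\beta_{\rm null}|^2)$. If $\beta_{\rm null}=0$ there is nothing to prove. Otherwise $\rho$ has component $|\beta_{\rm null}|$ along $\beta_{\rm null}$. Lemma 2 gives $|\rho|^2\ge|\beta_{\rm null}|^2/(4\sqrt\delta)$, which suffices for small $\delta$. ∎

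### A.6 Proof of Theorem 3: classification

*Reduction to linear labels.* Let $\mathbf s$ be the vector of teacher fields, and $\mathbf z_0$ the independent Gaussian column of the coordinate $e_0$. Choose $c_n$ and $\sigma_n\ge0$ so that $\mathbf y'=c_n\mathbf s+\sigma_n\mathbf z_0$ has the same norm as $\mathbf y$ and the same scalar product with $\mathbf s$. By the law of large numbers, $(c_n,\sigma_n)\to(\sqrt{2/\pi},\sigma)$ in probability.

Some orthogonal map depending only on $(\mathbf s,\mathbf z_0)$ fixes $\mathbf s$ and sends $\mathbf y$ to $\mathbf y'$. It preserves the conditional law of the student features, and (1.1) is invariant under simultaneous rotation of features and labels. We may therefore use the labels $\mathbf y'$, that is, the linear teacher $\beta_n=c_n\theta+\sigma_ne_0$.

Under Lemma 1, replacing $\beta_n$ by $\beta$ changes $w(\beta+\zeta)$ by $o_P(1)$. This follows from linearity and the lemma applied to $\theta$ and $e_0$.

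Put $R(p)=(\beta^\top p)_+/|p|$, with $R(0)=0$. The classification error, capped at $1/2$, is $\operatorname{err}(R(p)^2)$. Also $\mathcal P(n)\le1/2$, by taking $\lambda\to-\infty$. It thus suffices to compare the best median of $R^2$ with $\sup_\kappa S_\kappa$.

Fix a small $\delta$. For diagonal $w$ write $\|w\|_*^2=|w\beta|^2+\operatorname{tr}w^2/n$. Implied constants below are absolute.

*Case 1: Lemma 1 applies and $\|x\|_*\ge\delta$.* By (A.2),
$$\beta^\top p=\mu_1+o_P(1),\qquad|p|^2=\mu_2+ED/n+o_P(1).$$
Since $\mu_2+ED/n\ge\sigma^2\delta^2$, we get $R(p)^2=S_\kappa+o_P(1)$.

*Case 2: Lemma 1 applies and $\|x\|_*<\delta$.* Consider $w=x/(\nu+x)$ for $\nu>0$. If $\|w\|_*<\delta$ for all $\nu$, the part of $\beta$ visible to the student has norm at most $\delta$. Then both $R^2$ and $S_\kappa$ are at most $\delta^2$.

Otherwise choose $\nu$ with $\|w\|_*=\delta$. Since $w\le x/\nu$, we have $\nu<1$. The matrix $(1+\nu)w$ is the matrix $x$ belonging to $\kappa'=\nu\kappa/(1+\nu)$. This $\kappa'$ falls under Case 1, and $E=1+O(\delta)$ at both $\kappa$ and $\kappa'$.

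For every $c\ge0$,
$$|\beta-c(1-w)p|\le|\beta-cp|+|w\beta|\le|\beta-cp|+\delta. \tag{A.8}$$
As $\min_{c\ge0}|\beta-cp|^2=1-R(p)^2$, it follows that $R(p)^2\le R((1-w)p)^2+O(\delta)$. Now $(1-w)p=\nu w(\beta+\zeta)$, so Lemma 1 gives
$$R((1-w)p)^2=\frac{(\beta^\top w\beta)^2}{|w\beta|^2+E\operatorname{tr}w^2/n}+o_P(1)=S_{\kappa'}+O(\delta)+o_P(1).$$
Apply (A.8) also to the deterministic vector $(x\beta,\sqrt{E/n}\,(x_j)_j)$, with target $(\beta,0)$ and with $1-w$ acting on both blocks. This gives $S_\kappa\le S_{\kappa'}+O(\delta)$. So Case 2 improves on Case 1 by at most $O(\delta)$, both for the estimator and for the formula.

*Case 3: Lemma 2 applies.* Use it with $\Pi=\operatorname{span}(\theta,e_0)$, in the directions $e_0$ and $\theta$. With probability at least $1-4\delta^{1/4}-o(1)$, either $p=0$ or
$$|\rho|\ge\sigma_n/(2\delta^{1/4}),\qquad|\theta^\top\rho|\le2\delta^{1/4}|\rho|.$$
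Since $p=\beta_n-\rho$ and $e_0^\top p=0$, this implies $R(p)=O(\delta^{1/4})$. Likewise $S_\kappa=O(\delta)$ whenever $D>(1-\delta)n$, because $B\ge\sigma^2$.

Combining the cases, the best median of $R^2$ is $\sup_\kappa S_\kappa+O(\sqrt\delta)+o(1)$. Since $\delta$ is arbitrary and $\operatorname{err}$ is uniformly continuous, (2.4) follows. ∎

## B Construction of the teachers

We prove Theorem 2. Represent the target curve by a set $\mathcal S$ as in (2.2), and put
$$r_k=\sup\{r:(r,D')\in\mathcal S,\ D'\le k\}.$$
By monotonicity in $r$ and $D$, none of the curves with parameters $(r_k,k)$ improves on the target.

Choose $\beta$ with $\sum_{j\le k}\beta_j^2=r_k$ for $1\le k\le d$, and place the remaining variance $1-r_d$ on zero eigenvalues. In classification $r_d\le2/\pi$, so this $\beta$ comes from a sign teacher.

Fix a small $\eta$. Take $\gamma\ge1/\eta$ with $(1+\eta)^{-\gamma}\le\eta/L$, and let $n\ge1/\eta$. Constants $C$ are absolute. We compare the closed forms of Theorem 3 with the target.

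**No $\kappa$ does much better than the target.** Suppose $D=D(\kappa)<n$, and let $k=\#\{j:\omega_j\ge\kappa\}$. For $j\le k/(1+\eta)$ we have $x_j\ge1-\eta$. Hence $k\le D+C\eta n$.

Put $k_1=k+\lceil\eta n\rceil$ and $k_2=\lceil(1+\eta)k_1\rceil$, so that $k_2\le D+C\eta n$. If $k<i\le k_1$ and $k_2<j\le d$, then $x_i<1/2$ and $x_j\le2\eta x_i$. Therefore
$$x_j\le\min\big(\eta,\ 2\sqrt{\eta D/n}\big)\qquad(j>k_2). \tag{B.1}$$

In regression, (B.1) gives $B\ge(1-\eta)^2(1-r_{k_2})$. Consequently
$$\frac{n-D}B\le(1-\eta)^{-2}\,\psi((1+C\eta)n).$$

In classification, let $\tilde\mu_1,\tilde\mu_2$ be the sums restricted to $j\le k_2$, and put $\tilde B=1-2\tilde\mu_1+\tilde\mu_2$. We have $\tilde B\ge\sigma^2$ and $B\ge\tilde B-2\eta$. The denominator of $S_\kappa$ is at least $\sigma^2D/n$. So (B.1) gives
$$S_\kappa\le\frac{\tilde\mu_1^2}{\tilde\mu_2+\tilde BD/(n-D)}+C\sqrt\eta\le S(r_{k_2},D/n)+C\sqrt\eta.$$
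The second step uses (2.5) and $\tilde\mu_1^2\le r_{k_2}\tilde\mu_2$. By uniform continuity and $D\ge k_2-C\eta n$, the right side exceeds $S(r_{k_2},k_2/n)$ by an amount vanishing with $\eta$.

**Every curve in $\mathcal S$ is nearly attained.** Let $n\le d$ and $n'=(1-C\eta)n$, with $C$ large enough. Take $(r,D')\in\mathcal S$ with $D'<n'$. Put $j=\lfloor D'\rfloor+1$, $k=\lceil(1+\eta)j\rceil\le d$ and $\kappa=\omega_k$. Then $x_i\ge1-\eta/L$ for $i\le j$, and so
$$B\le1-r+\eta^2/L,\qquad\mu_1\ge(1-\eta)r.$$
Moreover,
$$D\le k+\sum_{i>k}(k/i)^{2\gamma}\le(1+\eta)k\le D'+(C-1)\eta n.$$

In regression this gives
$$\frac B{n-D}\le\frac{1-r}{n'-D'}+\frac\eta{Ln}.$$
Take the infimum over these pairs and use $\psi(n')\le Ln$. The closed form of Theorem 3 is then at least $\psi(n')/(1+\eta)$.

In classification, $\mu_2\le\mu_1$ gives
$$S_\kappa\ge S(\mu_1,D/n)\ge S\big((1-\eta)r,\ D'/n+C\eta\big).$$
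The remaining pairs, with $D'\ge n'$, have $S(r,D'/n)=O(\eta)$.

Finally, $\psi(tn)\ge t\psi(n)$ for $t\ge1$, so factors $1+O(\eta)$ can be moved into the argument of $\psi$. Choosing $\eta$ small in terms of $\varepsilon$, and applying Theorem 3 with $\varepsilon/3$, proves Theorem 2. ∎
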